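# Cumulative Regret of Global Optimization under Dependent Noise: An Iterated-Logarithm Barrier and the Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cumulative regret of global optimization when the objective has regularity $|\cdot|^p$ at its extrema and the evaluation noise is a stationary Gaussian sequence. Gokcesu and Gokcesu obtained bounded regret for $p>1$ without noise, and polynomial regret with independent noise. We determine how far the noisy guarantee can be improved when the noise is dependent. We first show that every algorithm has worst-case regret $\Omega(\log^*T)$ unless the noise is perfectly predictable from its past. Here $\log^*$ is the iterated logarithm. We then show that this barrier is attained. If the highest order of a zero of the spectral density is $\beta\ge0$, the minimax regret is
$$\Theta\Big(T^{\,1-\frac{p(\beta+1)}{2p+\beta+1}}+\log^*T\Big)$$
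for every $p>0$, including the critical case in which the exponent vanishes. This determines the rate for every stationary Gaussian ARMA noise. For Lipschitz smooth objectives, it is $T^{3/5}$ under white noise, $T^{1/7}$ under its first differences, and $\log^*T$ under its second differences. We also give the rates for multivariate Hölder objectives.

## I. Introduction

When a system is tuned while it operates, every trial of a poor setting has a cost, and that cost is rarely measured exactly. The measurement errors need not be independent. If losses are read from a cumulative meter with independent reading errors $n_t$, then the loss of round $t$ is observed with error $n_t-n_{t-1}$. If they are inferred from a twice-integrated quantity, as forces are from positions, the error is $n_t-2n_{t-1}+n_{t-2}$. Such errors partly cancel over time, so one may ask how much of the noise-free performance can be recovered.

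Formally, an algorithm minimizes an unknown function $f:[0,1]\to\mathbb R$. In round $t$, it chooses $x_t$ using its past observations and its own randomness, and observes
$$y_t=f(x_t)+v_t .$$
The noise $(v_t)$ is a stationary Gaussian sequence, independent of the algorithm's randomness. We take it to be centered, since an unknown mean can be absorbed into $f$. With $f_*=\min f$, the *gap* of a point is $\Delta(x)=f(x)-f_*$, and the cumulative regret is $R_T=\sum_{t\le T}\Delta(x_t)$.

## II. Related works

Gokcesu and Gokcesu [1] analyzed the cumulative regret of the Piyavskii–Shubert algorithm [2], [3] and of a simpler variant that splits intervals at their midpoints. They assume regularity only at the extrema of $f$. With exact evaluations and regularity $|\cdot|^p$, their bounds are $O(T^{1-p})$ for $p<1$, $O(\log T)$ for $p=1$, and $O(1)$ for $p>1$. Ozaki and Liu [4] removed the logarithm for Lipschitz functions. Liu [5] removed the corresponding logarithm for noise-free Matérn bandits. Our treatment of the critical case uses the principle behind both results: gaps at different scales are values of one function, so they compete for the same volume.

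For independent Gaussian noise, [1] averages repeated evaluations and obtains $\tilde O(T^{(1+\alpha)/(1+2\alpha)})$ with $\alpha=\min(p,1)$. It lists independence among its limitations. The exponent $(p+1)/(2p+1)$ for independent noise is classical in continuum-armed bandits [6], [7], and the logarithms can be removed with the policy of [8]. Lai and Robbins [9] showed that independent noise forces logarithmic regret even with two arms. Our first lower bound follows their change of measure, with a different bound on the information.

Dependent feedback was studied by Azar, Lazaric and Brunskill [10] for global optimization, and by Abélès et al. [11] for linear bandits. These works recover the rates of independent noise under sufficiently fast mixing. We know of no earlier minimax rates for global optimization in which dependence lowers the exponent.

Several of our tools have precedents. Vitale [12] and Adenstedt [13] showed that a spectral zero of order $\beta$ at the origin allows a mean to be estimated from $w$ samples with variance of order $w^{-\beta-1}$. Elimination tournaments with increasingly accurate rounds go back to [14], [15]. Hiding a spike in a Gaussian background is a standard way to defeat adaptive linear measurements; see Price and Woodruff [16]. Our second lower bound uses a bounded background instead, which avoids a logarithmic loss.

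## III. Main results and contributions

We use the regularity condition of [1] with $d(\cdot)=|\cdot|^p$. A different coefficient in $d$ only rescales the problem.

**Definition 1.** For $p>0$, the class $\mathcal F_p$ consists of the continuous functions $f:[0,1]\to\mathbb R$ such that $|f(x)-f(x_E)|\le|x-x_E|^p$ for every $x$ and every local extremum $x_E$. Extrema need not be strict, and may be endpoints.

The minimax regret is $\mathcal R_T=\inf\sup_{f\in\mathcal F_p}\mathbb E R_T$. The infimum is over randomized algorithms, which may know $p$, $T$ and the law of the noise. We write $\log$ for the base-2 logarithm, and $\log^*T$ for the number of times it must be applied to bring $T$ to at most $1$.

Let $\nu$ be the spectral measure of the noise, so that $\mathbb Ev_sv_t=\int e^{\mathrm i(s-t)\omega}\nu(d\omega)$. Write its absolutely continuous part as $S(\omega)\,d\omega/2\pi$. Frequencies and their distances are taken modulo $2\pi$. The Kolmogorov–Szegő formula [17] states that
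$$\sigma_\infty^2:=\operatorname{Var}(v_0\mid v_{-1},v_{-2},\dots)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\ln S\Big).$$
The noise is *nondeterministic* if $\sigma_\infty>0$.

**Result 1 (Iterated-Logarithm Barrier).** For every $p>0$ and every nondeterministic noise, $\mathcal R_T\ge c_p\log^*T-O(1)$. The constant $c_p>0$ does not depend on the noise.

Thus the bounded regret of [1] is lost as soon as the noise has any unpredictable part. To state the exact rates, we describe the noise by its deepest spectral zero.

**Definition 2.** The noise has *order* $\beta\ge0$ if there are $b>0$, a frequency $\omega_0$ and a finite nonempty set $\Omega$ of frequencies such that

- **(U)** $\nu(\{\omega:|\omega-\omega_0|\le r\})\le b\,r^{\beta+1}$ for all $r>0$;
- **(L)** $S(\omega)\ge b^{-1}\operatorname{dist}(\omega,\Omega)^\beta$ for almost every $\omega$.

Every nonzero stationary ARMA process has an order. It is twice the largest multiplicity of a root of the moving-average polynomial on the unit circle, or $0$ if there is no such root. The fractional densities $S(\omega)=|1-e^{\mathrm i\omega}|^\beta$ give all real orders. Put
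$$\kappa=\frac{2p}{\beta+1},\qquad \theta=1-\frac p{1+\kappa}=1-\frac{p(\beta+1)}{2p+\beta+1}.$$

**Result 2 (Minimax Regret).** For every $p>0$ and every noise of order $\beta$,
$$\mathcal R_T=\begin{cases}\Theta(T^\theta),&\theta>0,\\ \Theta(\log^*T),&\theta\le0.\end{cases}$$

The second case occurs exactly when $p>1$ and $\beta\ge(p+1)/(p-1)$. For the examples of Section I, the rates are as follows.

| Noise $v_t$ | $\beta$ | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|---|
| $n_t$ | $0$ | $T^{2/3}$ | $T^{3/5}$ | $T^{4/7}$ |
| $n_t-n_{t-1}$ | $2$ | $T^{2/5}$ | $T^{1/7}$ | $\log^*T$ |
| $n_t-2n_{t-1}+n_{t-2}$ | $4$ | $T^{2/7}$ | $\log^*T$ | $\log^*T$ |

The upper bound needs only (U). As a consequence, the rate for independent noise is attainable under every stationary Gaussian noise, with no mixing assumption.

## IV. Algorithmic framework for dependent noise

In this section and the next, we assume (U). The constants $C,c>0$ depend only on $p,\beta,b$ and may change from line to line.

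The basic operation compares two points while visiting each of them only a few times. It rests on the following filter. Let $m=\lfloor\beta\rfloor+2$.

**Lemma 1.** For integers $1\le k\le w$, there are weights $a_0,\dots,a_{mw-1}$ and a set $P$ of at most $k$ indices, depending only on $w,k,\beta,\omega_0$, such that
$$\sum_{r\in P}a_r=1,\qquad \operatorname{Var}\Big(\sum_ra_rv_{t+r}\Big)\le C\Big(\frac wk\Big)^2w^{-\beta-1}.$$

*Proof.* Let $\psi$ be the $m$-fold convolution of the uniform distribution on $\{0,\dots,w-1\}$. For $|\omega|\le\pi$, its Fourier transform has modulus at most $\min(1,\pi/(w|\omega|))^m$. Splitting the frequencies into dyadic shells around $\omega_0$ and using (U), we get
$$\mathbb E\Big|\sum_r\psi_re^{-\mathrm ir\omega_0}v_{t+r}\Big|^2\le C\sum_{n\ge0}2^{-2mn}(2^n/w)^{\beta+1}\le Cw^{-\beta-1}.$$
The same variance bound holds for each of the four real weight sequences $\pm\psi_r\cos r\omega_0$ and $\pm\psi_r\sin r\omega_0$.

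Since $|\cos|+|\sin|\ge1$, the positive terms of one of these sequences sum to at least $1/4$. That sequence has a set $P$ of at most $k$ terms with sum at least $k/(4mw)$. Divide the sequence by this sum. ∎

A *$(w,k)$-comparison* of $x$ with $x'$, with resting point $z$, consists of two consecutive blocks of $mw$ rounds. A fair coin assigns $x$ to one block and $x'$ to the other. In each block, the assigned point is queried at the positions in $P$, and $z$ is queried elsewhere. We call the queries at positions in $P$ *probes*.

The output is the $a$-weighted sum of the observations in the block of $x$, minus that in the block of $x'$. The value $f(z)$ cancels. If the comparison starts in round $t$, its output is
$$f(x)-f(x')\pm Z_t,\qquad Z_t=\sum_ra_r(v_{t+r}-v_{t+mw+r}),\tag{1}$$
with the sign given by the coin. For deterministic $t$, the standard deviation of $Z_t$ is at most
$$\sigma(w,k):=C\,(w/k)\,w^{-(\beta+1)/2}.$$

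For real $j\ge0$ and $0\le i\le j$, define
$$\epsilon_j=2^{-pj},\qquad w_j=\lceil2^{\kappa j}\rceil,\qquad k_{i,j}=\big\lceil w_j2^{-(p-\eta)(j-i)}\big\rceil,$$
where $\eta=\min(p,1)/2$. Then
$$\sigma(w_j,k_{i,j})\le C\epsilon_i2^{-\eta(j-i)}.\tag{2}$$

A *knockout of precision $j$* selects one point from a list. It first pads the list to the next power of two, using each entry at most twice. In stage $h=1,2,\dots$, it compares adjacent pairs with $w=k=\lceil2^{h/2}w_j\rceil$, and the point with the smaller estimated value advances. A knockout on $n$ points takes at most $Cnw_j$ rounds.

A *cell of level $i$* is a closed dyadic interval of length $2^{-i}$. Finally, set
$$\delta=\frac1{2(1+\kappa+p)},\qquad i_j=\lceil(1-\delta)j\rceil .$$

> **Algorithm 1: Midpoint splitting with sleeping candidates**
>
> Start with one awake candidate cell $[0,1]$ and the incumbent $z_0=0$. In epoch $j=0,1,2,\dots$, use $z_j$ as the resting point and do the following.
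>
> 1. Let $N_j$ be the number of candidates, awake or asleep. Set $D_j=2^jw_j$ if $\theta>0$, and $D_j=\lceil N_j+2^{j/2}\rceil w_j$ otherwise. A *pause* queries $z_j$ for a number of rounds drawn uniformly from $\{D_j+1,\dots,2D_j\}$.
> 2. Perform the following sweep twice. List the awake candidates of level at most $j$, pause, and test each listed cell. To test a cell of level $i$, make a $(w_j,k_{i,j})$-comparison of each endpoint with $z_j$.
>    - If both outputs are at most $2\epsilon_i$, *split* the cell: replace it by its two halves, both awake.
>    - Otherwise *reject* it: it sleeps until the start of epoch $j+\lceil2^{\eta(j-i)}\rceil$.
> 3. Pause. Run a knockout of precision $j$ on $z_j$ and the left endpoints of the level-$j$ cells split in this epoch.
> 4. Draw $\lceil2^{\delta j}\rceil$ independent uniform points of $[0,1]$. Retain those that lie in a level-$i_j$ cell that has been split.
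> 5. Pause. Run a knockout of precision $(1+\delta)j$ on the retained points and the winner of Step 3. Its winner is $z_{j+1}$.

**Remark 1.** The algorithm uses $p$, $\beta$ and $\omega_0$. It does not use the horizon, the constant $b$, or the mean or variance of the noise.

**Remark 2.** The cells are those of the midpoint variant in [1], but a rejection is never final. Each new test of a cell is much more reliable than the previous one, so the cell can sleep for much longer. This is the source of the iterated logarithm. Steps 4 and 5 are needed only when $\theta=0$.

**Remark 3.** At the start of epoch $j$, all candidates have level at most $j$. Hence $N_j\le2^j$ and $D_j\le2^{j+1}w_j$. The two sweeps test at most $3N_j$ cells, and the knockout in Step 5 takes at most $C2^{j/2}w_j$ rounds. So the epoch lasts between $D_j$ and $CD_j$ rounds. Since $D_j/w_j$ is nondecreasing and $w_j$ grows geometrically, epoch $j$ ends by round $CD_j$.

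## V. Regret analysis of the algorithm

Fix $f\in\mathcal F_p$ and let the algorithm run forever. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

### A. Errors of adaptively timed comparisons

The starting time of a comparison depends on past noise, which may be correlated with its error. The pauses deal with this. We use Wiener's dominated ergodic theorem [18]: every stationary sequence $(X_t)$ of nonnegative variables satisfies
$$\Big\|\sup_{n\ge1}\frac1n\sum_{t\le n}X_t\Big\|_2\le2\|X_1\|_2 .$$

**Lemma 2.** Fix $(w,k)$ and one sweep or knockout of a given epoch. Select at most one of its $(w,k)$-comparisons by position, using only $f$ and the history before the preceding pause. Let $Z$ be its error, with $Z=0$ if none is selected. Then
$$\mathbb P\big(|Z|>\lambda\,\sigma(w,k)\big)\le Ce^{-\lambda^2/4}\qquad(\lambda>0).$$

*Proof.* Condition on the entire noise sequence and on all random choices made before the pause. This fixes $D_j$ and the offset of the selected comparison from the end of the pause. By Remark 3, its starting round is uniform on a set of $D_j$ integers in $[1,CD_j]$.

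Let $X_t=\mathbf 1\{|Z_t|>\lambda\sigma(w,k)\}$, with $Z_t$ as in (1). The conditional probability in question is at most $C\sup_nn^{-1}\sum_{t\le n}X_t$. The expectation of this bound is at most $C\|X_1\|_2\le Ce^{-\lambda^2/4}$. ∎

**Lemma 3.** Consider a knockout of precision $r$ in Algorithm 1, with list $\mathcal L$. Its winner has gap at most $\min_{x\in\mathcal L}\Delta(x)+W$, where $W\ge0$ and $\|W\|_4\le C\epsilon_r$. The expected regret of its probes is at most $Cw_r\,\mathbb E\sum_{x\in\mathcal L}\Delta(x)$.

*Proof.* In each comparison, the value of the winner exceeds the smaller of the two values by at most the absolute error. Let $W$ be the sum of the absolute errors along the path from the position of a best entry to the final. This gives the bound on the winner's gap. The path is known before the pause, so Lemma 2 gives
$$\|W\|_4\le C\sum_{h\ge1}(2^{h/2}w_r)^{-(\beta+1)/2}\le C\epsilon_r .$$

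Now condition on the noise and on all random choices before a given comparison. By (1), the better point wins for at least one outcome of the coin. So the expected gap of the winner is at most the average of the two gaps. The expected total gap entering stage $h$ is therefore at most $2^{2-h}\,\mathbb E\sum_{\mathcal L}\Delta$. Each participant in that stage is probed at most $2^{1+h/2}w_r$ times. Sum over $h$. ∎

For a cell $I$ of level $i$, let $Y_{I,j}$ be the larger absolute error in its test in epoch $j$, or $0$ if it is not tested. A cell is tested at most once per epoch. Applying Lemma 2 to both sweeps and both endpoints, and using (2), we obtain
$$\mathbb P\big(Y_{I,i+\ell}>\lambda\,\epsilon_i2^{-\eta\ell}\big)\le Ce^{-c\lambda^2}\qquad(\ell\ge0,\ \lambda>0).\tag{3}$$

### B. Regret of a single query

We first bound the gap of the incumbent.

**Lemma 4.** For all $j$, we have $\|\Delta(z_j)\|_2\le C\epsilon_j$.

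*Proof.* Let $I_0\supset I_1\supset\cdots$ be cells of levels $0,1,\dots$ containing a fixed minimizer. By Definition 1, $\Delta\le\epsilon_i$ on $I_i$. In particular, $\Delta(z_0)\le1$.

Let $W_j$ be the sum of the two variables given by Lemma 3 in epoch $j$. We always have $\Delta(z_{j+1})\le\Delta(z_j)+W_j$. If $I_j$ is split in epoch $j$, we also have $\Delta(z_{j+1})\le\epsilon_j+W_j$.

Suppose that $I_j$ is not split in epoch $j$. Then some cell of the chain has been rejected by the end of that epoch. Let the last such rejection be that of $I_i$ in epoch $i+\ell$, and put $L_\ell=\ell+\lceil2^{\eta\ell}\rceil$. The cell wakes in epoch $i+L_\ell$. Without further rejections, the chain then advances two levels per epoch until its level reaches the epoch number, which takes $L_\ell$ epochs. Hence $j<i+2L_\ell$.

The rejection also implies $Y_{I_i,i+\ell}>\epsilon_i+\Delta(z_{i+\ell})$. Therefore, in all cases,
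$$\Delta(z_{j+1})\le\epsilon_j+W_j+\sum_{\ell\ge0}\ \sum_{\substack{0\le i\le j\\ i>j-2L_\ell}}\mathbf 1\{Y_{I_i,i+\ell}>\epsilon_i\}\Big(Y_{I_i,i+\ell}+\sum_{r\ge i}W_r\Big).$$
By (3) and Lemma 3, the last factor has $L^4$ norm at most $C\epsilon_i$, and the indicator has $L^4$ norm at most $C\exp(-c4^{\eta\ell})$. Hölder's inequality gives
$$\|\Delta(z_{j+1})\|_2\le C\epsilon_j\Big(1+\sum_{\ell\ge0}2^{2pL_\ell}\exp(-c4^{\eta\ell})\Big).$$
The series converges because $L_\ell=O(2^{\eta\ell})$. ∎

Next, we bound the gaps in the cells that are split. Write $\bar\Delta(I)=\max_I\Delta$, and define
$$\gamma_i=\frac1{2^i\epsilon_i}\sum_{I\text{ of level }i}\bar\Delta(I)\,\mathbb P(I\text{ is ever split}),\qquad\gamma_{-1}=1 .$$

**Lemma 5.** Every cell $I$ of level $i$ satisfies
$$\mathbb P(I\text{ is ever split})\le C\min\big(1,\epsilon_i/\bar\Delta(I)\big)^2.\tag{4}$$
Moreover, $\gamma_i\le C$ for all $i$. If $p>1$, then $\sum_i\gamma_i\le C$.

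*Proof.* If $I$ is split in epoch $j$, both of its endpoints have gap at most $2\epsilon_i+\Delta(z_j)+Y_{I,j}$. The maximum over $I$ is attained at an endpoint or at a local maximum of $f$. In the latter case, it exceeds the endpoint values by at most $\epsilon_i$. So a split implies
$$\bar\Delta(I)\le3\epsilon_i+\sum_{j\ge i}\big(\Delta(z_j)+Y_{I,j}\big).$$
By (3) and Lemma 4, the right side has $L^2$ norm at most $C\epsilon_i$. Markov's inequality gives (4).

Put $h=\Delta^{1/p}$ and $\chi_i(u)=\min\{(2^iu)^p,(2^iu)^{-p}\}$. By (4),
$$\gamma_i\le C2^{-i}\sum_{I\text{ of level }i}\max_I\chi_i(h)\le C .$$

Now let $p>1$. We claim that $h$ has total variation at most $1$. At every local minimum $x_E$, Definition 1 gives $h(x)\le h(x_E)+|x-x_E|$. Given a variation sum, delete points until the values alternate strictly up and down. Replace each low point by a minimizer of $h$ between the adjacent high points, using the end of $[0,1]$ where a neighbor is missing. The sum does not decrease, and the low points become local minima. Each term is now at most the distance between its two points, which proves the claim.

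Bounding a maximum by an average plus an oscillation, we have
$$\gamma_i\le C\int_0^1\chi_i(h(x))\,dx+C\sum_{I\text{ of level }i}\int_{h(I)}2^{-i}|\chi_i'(u)|\,du .$$
Geometric summation gives $\sum_i\chi_i(u)\le C$. Since $p>1$, it also gives
$$\sum_i2^{-i}|\chi_i'(u)|\le p\sum_i\min\{(2^iu)^{p-1},(2^iu)^{-p-1}\}\le C$$
almost everywhere. For $i\le n$, cover each $h(I)$ by the images of the level-$n$ cells inside $I$. This yields
$$\sum_{i\le n}\gamma_i\le C+C\sum_{I'\text{ of level }n}|h(I')|\le C,$$
where the last step uses the claim. ∎

### C. Cumulative regret

When $\theta=0$, Lemma 4 alone allows a constant resting cost in every epoch, which would add up to $\log T$. Steps 4 and 5 prevent this.

**Lemma 6.** If $\theta=0$, then $\sum_j\mathbb E[D_j\Delta(z_j)]\le C$.

*Proof.* Here $p=1+\kappa>1$ and $2^jw_j\epsilon_j\le2$. By Lemma 4, the term $2^{j/2}$ in $D_j$ contributes a convergent series. It suffices to show that
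$$\sum_j(2^j\epsilon_j)^{-1}\,\mathbb E[N_{j+1}\Delta(z_{j+1})]\le C .$$

Fix $j$ and write $z=z_{j+1}$. Let $H_i$ be the union of the level-$i$ cells split by the end of epoch $j$. These sets decrease with $i$, and
$$N_{j+1}=1+\sum_{i\le j}2^i|H_i|\le2^{i_j}+\sum_{i=i_j}^j2^i|H_i| .$$

Let $u$ be the smallest gap among the points retained in Step 4, with $u=\infty$ if there are none. Put $\mu=|\{x\in H_{i_j}:\Delta(x)<u\}|$. Then $\mathbb E\mu$ is the probability that one additional uniform point would be retained and strictly best. By exchangeability, $\mathbb E\mu^2\le\mathbb E\mu\le2^{-\delta j}$.

By Lemma 3, $\Delta(z)\le u+W$ with $\mathbb EW\le C\epsilon_j2^{-\delta j}$. Let $s=1/(2p)$. Whenever $\Delta(x)\ge u$, we have
$$\Delta(z)\le\min(\Delta(x),\Delta(z))+W\le\Delta(x)^s\Delta(z)^{1-s}+W .$$
For $i\ge i_j$, integration over $H_i$ therefore gives
$$|H_i|\Delta(z)\le\Delta(z)^{1-s}\int_{H_i}\Delta^s+W+\mu\Delta(z).$$
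The last two terms have expectation at most $C\epsilon_j2^{-\delta j/2}$. By Cauchy–Schwarz, Lemma 4 and (4), the first has expectation at most
$$C\epsilon_j^{1-s}\int_0^1\Delta^s\min(1,\epsilon_i/\Delta)=C\epsilon_j2^{(j-i)/2}\gamma_i',$$
where
$$\gamma_i'=\int_0^1\min\big\{(\Delta/\epsilon_i)^s,(\Delta/\epsilon_i)^{s-1}\big\}.$$
Pointwise geometric summation shows that $\sum_i\gamma_i'\le C$. Combining these estimates,
$$\frac{\mathbb E[N_{j+1}\Delta(z_{j+1})]}{2^j\epsilon_j}\le C2^{-\delta j/2}+C\sum_{i\le j}2^{-(j-i)/2}\gamma_i' .$$
The sum of the right side over $j$ is at most $C$. ∎

**Theorem 1.** Under (U), for all $f\in\mathcal F_p$ and $T\ge2$, Algorithm 1 satisfies $\mathbb ER_T\le C(T^\theta+\log^*T)$.

*Proof.* Put $\zeta=1+\kappa-p=(1+\kappa)\theta$, so that $2^jw_j\epsilon_j\le2\cdot2^{\zeta j}$. Let $J=\lceil(\log T)/(1+\kappa)\rceil$ if $\theta>0$, and $J=\lceil(\log T)/\kappa\rceil$ otherwise. Since $D_J\ge T$, it suffices to bound the regret of epochs $0,\dots,J$. We divide the queries into three groups.

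*Probes of endpoints in tests.* If a level-$i$ cell is rejected in epoch $i+\ell$, its next test is in epoch $i+\ell+\lceil2^{\eta\ell}\rceil$. Once $\ell$ exceeds a constant, two such steps take $\ell$ beyond $2^\ell$. So each cell is tested at most $C\log^*T$ times by epoch $J$. In these tests, each endpoint is probed at most
$$C\log^*T+\sum_{j=i}^Jw_j2^{-(p-\eta)(j-i)}$$
times. A cell other than the root is tested only after its parent is split. Hence the expected sum of $\bar\Delta$ over the tested cells of level $i$ is at most $C2^i\epsilon_i\gamma_{i-1}$. The expected regret of this group is at most
$$C\log^*T\sum_{i\le J}2^{(1-p)i}+C\sum_{j\le J}2^{\zeta j}\sum_{i\le j}2^{-(1-\eta)(j-i)}\gamma_{i-1}.\tag{5}$$

*Probes in knockouts.* By Lemmas 3 and 4, the probes of Step 3 cost at most $Cw_j(\epsilon_j+2^j\epsilon_j\gamma_j)$ in expectation. Each point drawn in Step 4 adds at most $\epsilon_{i_j}\gamma_{i_j}$ to the expected total gap of the list in Step 5. The winner of Step 3 adds at most $C\epsilon_j$. So the probes of Step 5 cost at most
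$$Cw_{(1+\delta)j}\,2^{\delta j}\epsilon_{(1-\delta)j}\le C2^{j/2}w_j\epsilon_j .$$
The expected regret of this group is at most
$$C\sum_{j\le J}2^{\zeta j}\big(\gamma_j+2^{-j/2}\big).\tag{6}$$

*All other queries.* These are made at the incumbent. Their expected regret is at most
$$C\sum_{j\le J}\mathbb E[D_j\Delta(z_j)]\le C\sum_{j\le J}2^{\zeta j}.\tag{7}$$

If $\theta>0$, then $\max(1-p,0)<\zeta$. Since $\gamma_i\le C$, each of (5)–(7) is at most $C2^{\zeta J}\le CT^\theta$.

If $\theta\le0$, then $p>1$, so the first term of (5) is at most $C\log^*T$. Its second term and (6) are bounded because $\sum_i\gamma_i\le C$. The left side of (7) is bounded by geometric summation when $\theta<0$, and by Lemma 6 when $\theta=0$. ∎

**Corollary 1.** For every stationary Gaussian noise, $\mathcal R_T=O(T^{(p+1)/(2p+1)})$.

*Proof.* The finite measure $\nu$ has a finite derivative at almost every frequency. At any such frequency, (U) holds with $\beta=0$ and some $b$. ∎

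## VI. Regret lower bounds

Both lower bounds use sums of bumps. Fix a $C^\infty$ function $\phi$ that vanishes outside $(0,1)$, increases strictly on $[0,\frac12]$ and decreases strictly on $[\frac12,1]$. We require that $\phi(\frac12)=1$ and that all derivatives vanish at $\frac12$.

**Lemma 7.** There is $a=a(p)\in(0,1]$ such that $f(x)=\sum_{l=1}^Nc_l\,\phi(Nx-l+1)$ belongs to $\mathcal F_p$ whenever $N\ge1$ and $\max_l|c_l|\le aN^{-p}$.

*Proof.* A local extremum $x_E$ is a multiple of $1/(2N)$ or lies in an interval on which $f$ vanishes. In both cases, all derivatives of $f$ vanish at $x_E$. With $n=\lceil p\rceil$ and $u=N|x-x_E|$, Taylor's theorem gives
$$|f(x)-f(x_E)|\le aN^{-p}\min\big(2,\|\phi^{(n)}\|_\infty u^n\big)\le a\max\big(2,\|\phi^{(n)}\|_\infty\big)|x-x_E|^p .$$
Choose $a$ small enough. ∎

Let $\Sigma_n$ be the covariance matrix of $(v_1,\dots,v_n)$. It is invertible whenever $S>0$ on a set of positive measure. In that case, let $g_n$ be the corresponding Gaussian density.

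Once the algorithm's random seed is fixed, $x_t$ is a function of $y_1,\dots,y_{t-1}$. The map $y\mapsto(y_t-f(x_t))_{t\le n}$ is then a triangular shear, so it is a bijection that preserves Lebesgue measure. The observations therefore have density
$$g_n\big((y_t-f(x_t))_{t\le n}\big).\tag{8}$$

### A. The iterated-logarithm barrier

Later observations can keep revealing information about earlier queries. The next lemma shows that the total is finite, however long the algorithm waits.

**Lemma 8.** For nondeterministic noise, there is $\Lambda\ge1$ such that $\sum_{r\le t}\sqrt{(\Sigma_n^{-1})_{rr}}\le\Lambda^t$ for all $1\le t\le n$.

*Proof.* Let $\Gamma$ be the conditional covariance of $(v_1,\dots,v_r)$ given $v_{r+1},\dots,v_n$. The leading $r\times r$ block of $\Sigma_n^{-1}$ is $\Gamma^{-1}$. A real stationary Gaussian sequence is reversible in time, so
$$\det\Gamma=\prod_{s\le r}\operatorname{Var}(v_s\mid v_{s+1},\dots,v_n)\ge\sigma_\infty^{2r}.$$
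Also $\operatorname{tr}\Gamma\le r\sigma_0^2$, where $\sigma_0^2=\operatorname{Var}v_1$. By the inequality of arithmetic and geometric means, the product of the largest $r-1$ eigenvalues of $\Gamma$ is at most $e\sigma_0^{2(r-1)}$. Hence
$$(\Sigma_n^{-1})_{rr}\le\lambda_{\min}(\Gamma)^{-1}\le e\,\sigma_0^{2(r-1)}\sigma_\infty^{-2r}.$$
Take square roots and sum over $r\le t$. ∎

**Theorem 2.** For every nondeterministic noise, $\mathcal R_T\ge c_p\log^*T-O(1)$, where $c_p>0$ depends only on $p$.

*Proof.* Let $\epsilon=a2^{-p-1}$ and define
$$f_0(x)=-\epsilon\phi(2x),\qquad f_1(x)=f_0(x)-2\epsilon\phi(2x-1).$$
Both functions lie in $\mathcal F_p$. They agree on $[0,\frac12]$ and differ by at most $1$ everywhere. Under $f_0$, a query in $(\frac12,1]$ costs $\epsilon$. Under $f_1$, a query in $[0,\frac12]$ costs at least $\epsilon$. Fix an algorithm, and let $\mathbb P_0,\mathbb P_1$ be the joint laws of its seed and observations.

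For $1\le t<n\le T$, let $\mathcal E(t,n)$ be the event that $x_{t+1},\dots,x_n$ all lie in $[0,\frac12]$. We claim that
$$\mathbb P_0(\mathcal E(t,n))\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_1(\mathcal E(t,n))\ge\tfrac14\exp(-5\Lambda^{2t}).\tag{9}$$

On this event, the vector $d=(f_1(x_r)-f_0(x_r))_{r\le n}$ is supported on its first $t$ coordinates, and $\|d\|_\infty\le1$. Put $v=(y_r-f_0(x_r))_{r\le n}$. By (8), the likelihood ratio of the first $n$ rounds is
$$\exp\big(d^\top\Sigma_n^{-1}v-\tfrac12d^\top\Sigma_n^{-1}d\big).$$
Lemma 8 gives $d^\top\Sigma_n^{-1}d\le\Lambda^{2t}$. Moreover, $|d^\top\Sigma_n^{-1}v|\le X$, where $X=\sum_{r\le t}|(\Sigma_n^{-1}v)_r|$.

Under $\mathbb P_0$, the vector $\Sigma_n^{-1}v$ is centered with covariance $\Sigma_n^{-1}$. Hence $\mathbb E_0X\le\Lambda^t$, and $X\le4\Lambda^t$ with probability at least $3/4$. The intersection of this event with $\mathcal E(t,n)$ has $\mathbb P_0$-probability at least $1/4$. On it, the likelihood ratio is at least $\exp(-5\Lambda^{2t})$. This proves (9).

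Now define
$$t_0=1,\qquad t_{k+1}=t_k+\big\lceil4t_k\exp(5\Lambda^{2t_k})\big\rceil,$$
and let $K$ be the largest integer with $t_{2K}\le T$. Consider the events $\mathcal E(t_k,t_{k+1})$ for $K\le k<2K$. If each has $\mathbb P_0$-probability below $1/2$, the expected regret under $f_0$ is at least $\epsilon K/2$. Otherwise (9) applies to one of them, and the expected regret under $f_1$ is at least $\epsilon t_k\ge\epsilon K$.

For all large $k$, we have $t_{k+1}\le2^{2^{2^{t_k}}}$. Thus $\log^*T\le6K+O(1)$, and the theorem holds with $c_p=\epsilon/12$. ∎

### B. The polynomial lower bound

The usual construction places one well in a flat background. Under dependent noise, some linear combinations of the observations are almost exact, and they may reveal the well. We mask these combinations with a random background. The background must be bounded, because a Gaussian one would create wells that are deeper than its typical height by a factor $\sqrt{\log N}$.

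Let $\rho(u)=\frac8{3\pi}\cos^4u$ on $(-\frac\pi2,\frac\pi2)$ and $\rho(u)=0$ elsewhere. Let $\rho_N$ be the product density on $\mathbb R^N$. Note that $\int\rho\sec^4=8/3$.

**Lemma 9.** If $\rho_N(\xi)>0$ and $h\in\mathbb R^N$, then
$$\sqrt{\rho_N(\xi+h)\,\rho_N(\xi-h)}\ge\rho_N(\xi)\Big(1-2\sum_lh_l^2\sec^2\xi_l\Big)_+ .$$

*Proof.* Since $\prod_l(1-u_l)_+\ge(1-\sum_lu_l)_+$ for $u_l\ge0$, it suffices to treat $N=1$. If $|h|\ge\cos\xi$, the right side is zero. Otherwise $|\xi|+|h|<\pi/2$. The identity $\cos(\xi+h)\cos(\xi-h)=\cos^2\xi-\sin^2h$ then shows that the left side equals $\rho(\xi)(1-\sin^2h\sec^2\xi)^2$. This is at least the right side. ∎

The following bound holds for an arbitrary spectrum.

**Theorem 3.** Let $4\le N\le T$ be integers, and put $\lambda=TN^{-2p-1}$. If
$$\frac1{2\pi}\big|\{\omega:S(\omega)<\lambda\}\big|\le10^{-6}\,\frac NT,$$
then $\mathcal R_T\ge aTN^{-p}/120$.

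*Proof.* The hypothesis makes $\Sigma=\Sigma_T$ invertible. We first isolate the directions in which the noise is small. Define a positive semidefinite matrix $M$ by
$$d^\top Md=\frac1{2\pi}\int_{S<\lambda}\Big|\sum_td_te^{\mathrm it\omega}\Big|^2d\omega .$$
Then $\Sigma\succeq\lambda(I-M)$ and $\operatorname{tr}M\le10^{-6}N$. So at most $2\cdot10^{-6}N$ eigenvalues of $\Sigma$ are below $\lambda/2$. If $V$ is the span of their eigenvectors, we have
$$\dim V\le2\cdot10^{-6}N,\qquad d^\top\Sigma^{-1}d\le2\|d\|^2/\lambda\quad\text{for }d\perp V.\tag{10}$$

Put $\epsilon=aN^{-p}/15$ and $f_\xi(x)=\epsilon\sum_l\xi_l\phi(Nx-l+1)$. Draw $\xi$ from $\rho_N$, and let $e_j$ be the $j$th unit vector. By Lemma 7, the functions $f_\xi$ and $f_{\xi\pm5e_j}$ lie in $\mathcal F_p$.

Fix an algorithm and its seed. Let $Q_0$ and $Q_j^\pm$ be the laws of $y\in\mathbb R^T$ under these random objectives, with densities $q_0$ and $q_j^\pm$. For a fixed $y$, let $A$ be the $T\times N$ matrix with entries $\epsilon\phi(Nx_t-l+1)$. Each row has at most one nonzero entry, so $\|A\|_F^2\le\epsilon^2T$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $A^\top V$, and set
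$$h_j=5\Pi e_j,\qquad d_j=5A(I-\Pi)e_j .$$
Then $5Ae_j=Ah_j+d_j$ and $d_j\perp V$.

These objects depend on $y$, but $y$ is held fixed when we integrate over $\xi$. Formula (8) and a translation of $\xi$ give
$$q_j^\pm(y)=\int\rho_N(\xi\mp h_j)\,g_T(y-A\xi\mp d_j)\,d\xi .$$
A Gaussian density satisfies
$$\sqrt{g_T(r+d)\,g_T(r-d)}=g_T(r)\exp\big(-\tfrac12d^\top\Sigma^{-1}d\big).$$
By Cauchy–Schwarz, Lemma 9 and (10), it follows that
$$\sqrt{q_j^+(y)\,q_j^-(y)}\ge\int\rho_N(\xi)\,g_T(y-A\xi)\,(1-U_j)\,d\xi,\tag{11}$$
where
$$U_j=50\sum_l\Pi_{lj}^2\sec^2\xi_l+\frac{25}\lambda\|A(I-\Pi)e_j\|^2 .$$

Since $\Pi$ is an orthogonal projection, $\sum_j\Pi_{lj}^2=\Pi_{ll}$ and $\sum_l\Pi_{ll}^2\le\dim V$. Therefore
$$\sum_jU_j\le50\Big(\dim V\sum_l\sec^4\xi_l\Big)^{1/2}+\frac{25\epsilon^2T}\lambda .$$
The right side does not depend on $y$. Taking expectations under the joint law of $(\xi,y)$ that defines $Q_0$, we get
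$$\sum_j\mathbb E_0U_j\le50\sqrt{2\cdot10^{-6}\cdot\tfrac83}\;N+\frac N9\le\frac N4 .$$

Let $B_j$ be the event that at most $T/2$ queries lie in $(\frac{j-1}N,\frac jN)$. At most one of these $N$ events can fail on any run. Integrating (11) over $B_j$ and applying Cauchy–Schwarz once more,
$$\sqrt{Q_j^-(B_j)}\ge\int_{B_j}\sqrt{q_j^+q_j^-}\ge Q_0(B_j)-\mathbb E_0U_j .$$
The average of the right side over $j$ is at least $1-\frac1N-\frac14\ge\frac12$. By Jensen's inequality, the average of $Q_j^-(B_j)$ is at least $1/4$.

Under $f_{\xi-5e_j}$, every query outside the $j$th interval has gap at least $(5-\pi)\epsilon>\epsilon$. The expected regret, averaged over $j$ and $\xi$, is therefore at least $\epsilon T/8$. This holds for every seed, so it holds for randomized algorithms. ∎

**Corollary 2.** For noise of order $\beta$, we have $\mathcal R_T=\Theta(T^\theta+\log^*T)$.

*Proof.* Theorem 1 gives the upper bound. Condition (L) implies $\int\ln S>-\infty$, so Theorem 2 gives $\mathcal R_T=\Omega(\log^*T)$.

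For the remaining bound, take $N=\lceil C_0T^{1/(1+\kappa)}\rceil$. Since $(1+\kappa)(1+\beta)=2p+\beta+1$,
$$\lambda=TN^{-2p-1}\le C_0^{-(2p+\beta+1)}(N/T)^\beta .$$
If $\beta>0$, condition (L) gives $|\{S<\lambda\}|\le2|\Omega|(b\lambda)^{1/\beta}$. If $\beta=0$, this set is null once $\lambda\le1/b$. In both cases, Theorem 3 applies for a large constant $C_0$ and all large $T$. It yields $\mathcal R_T=\Omega(T^\theta)$. ∎

## VII. Extensions

### A. Lipschitz smooth functions

A smooth function may violate Definition 1 at an endpoint, where its derivative need not vanish. A change of variable removes this difficulty.

**Corollary 3.** Consider the functions on $[0,1]$ with $|f'|\le1$ and $1$-Lipschitz derivative. Under noise of order $\beta$, their minimax regret is $\Theta(T^{(3-\beta)/(5+\beta)})$ for $\beta<3$, and $\Theta(\log^*T)$ for $\beta\ge3$.

*Proof.* Let $F(u)=f(\sin^2(\pi u/2))$. Then $F'$ is $8$-Lipschitz and vanishes at every local extremum, including the endpoints. Hence $F/4\in\mathcal F_2$, and Theorem 1 applies after dividing the observations by $4$. For the lower bounds, the functions of Lemma 7 with $p=2$ belong to the stated class if $a$ is small enough. ∎

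### B. Multivariate scenarios

**Corollary 4.** Let $0<\alpha\le1$, and consider the functions on $[0,1]^n$ with $|f(x)-f(x')|\le\|x-x'\|_\infty^\alpha$. Under noise of order $\beta$, their minimax regret is
$$\Theta\Big(T^{\,1-\frac{\alpha(\beta+1)}{2\alpha+n(\beta+1)}}\Big).$$

*Proof.* There is a surjection from $[0,1]$ onto $[0,1]^n$ that is Hölder continuous with exponent $1/n$; its use in global optimization is classical [19]. Composing $f$ with it and dividing by a constant gives a member of $\mathcal F_p$ with $p=\alpha/n$. Here $\theta>0$, and Theorem 1 gives the upper bound.

For the lower bound, round $N$ in Corollary 2 up to an $n$th power. Divide the cube into $N$ equal subcubes, and place a product bump in each. Coefficients up to a small constant times $N^{-\alpha/n}$ are admissible. The proof of Theorem 3 uses only this fact, the disjointness of the bumps, and their range $[0,1]$. It therefore applies unchanged. ∎

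## VIII. Limitations

Our results have four limitations:

1. The noise is Gaussian, stationary, and unaffected by the queried points.
2. The algorithm knows $p$, $\beta$ and $\omega_0$.
3. The matching bounds cover noise that has an order in the sense of Definition 2. For other spectra, Theorems 1–3 may leave a gap.
4. We do not determine which perfectly predictable noises allow bounded regret. Some do: if $v_t=v_1$ for all $t$, the noise-free bounds of [1] apply.

## IX. Conclusion

We determined how far the noisy regret guarantee of [1] can be improved under stationary Gaussian noise. A spectral zero of order $\beta$ lowers the minimax exponent to $1-p(\beta+1)/(2p+\beta+1)$. When this quantity is zero or negative, the minimax regret is of order $\log^*T$. No nondeterministic noise allows a smaller order, so the bounded regret of noise-free optimization requires noise that is perfectly predictable.

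## References

[1] K. Gokcesu and H. Gokcesu, "Cumulative regret analysis of the Piyavskii–Shubert algorithm and its variants for global optimization," *AAAI*, 2024; arXiv:2108.10859.

[2] S. A. Piyavskii, "An algorithm for finding the absolute extremum of a function," *USSR Comput. Math. Math. Phys.*, vol. 12, 1972.

[3] B. O. Shubert, "A sequential method seeking the global maximum of a function," *SIAM J. Numer. Anal.*, vol. 9, 1972.

[4] Y. Ozaki and C. Liu, "Cumulative regret analysis of the Piyavskii–Shubert algorithm in Lipschitz bandits," arXiv:2611.40477.

[5] Y. Liu, "Bounded cumulative regret of GP-UCB at critical Matérn smoothness," arXiv:2612.50813.

[6] R. Kleinberg, "Nearly tight bounds for the continuum-armed bandit problem," *NIPS*, 2004.

[7] P. Auer, R. Ortner, and C. Szepesvári, "Improved rates for the stochastic continuum-armed bandit problem," *COLT*, 2007.

[8] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

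[9] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[10] M. G. Azar, A. Lazaric, and E. Brunskill, "Online stochastic optimization under correlated bandit feedback," *ICML*, 2014; arXiv:1402.0562.

[11] B. Abélès, E. Clerico, H. Flynn, and G. Neu, "Linear bandits with non-i.i.d. noise," arXiv:2505.20017.

[12] R. A. Vitale, "An asymptotically efficient estimate in time series analysis," *Quart. Appl. Math.*, vol. 30, 1973.

[13] R. K. Adenstedt, "On large-sample estimation for the mean of a stationary random sequence," *Ann. Statist.*, vol. 2, 1974.

[14] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

[15] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, 2006.

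[16] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," *SODA*, 2013; arXiv:1205.3518.

[17] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[18] U. Krengel, *Ergodic Theorems*. De Gruyter, 1985.

[19] R. G. Strongin and Ya. D. Sergeyev, *Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms*. Kluwer, 2000.
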